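# The price of updates in time independent of output size: a tight quadratic lower bound for spherical losses and negative sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a softmax layer over $D$ classes takes time proportional to $D$ for each example. Spherical losses avoid this cost by updating only the target's row and a small shared state, and sampling methods avoid it by adding a few random rows. We prove that in the worst case the saving must be paid back in full, up to logarithmic factors. We consider every learner in which the score of a class depends on the steps that visited that class, on $S$ bits of shared information per visit, and on a short final summary. The loss, the optimizer, the form of the score, the memory per class and the computing power are unrestricted. We construct a problem in dimension $O(\log D)$, linearly separable with constant margin, that gradient descent on the full softmax learns from $O(D\log^2D)$ examples. Every such learner needs $\Omega(D^2/(S\log^2D))$ visits in the online case, and minibatches of size $k$ can save at most a further factor $k$. A simple algorithm matches the online trade-off up to polylogarithmic factors. The lower bound is unconditional, and rests on a new decoupling inequality for adaptively chosen messages sent to random recipients.

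## 1 Introduction

A classifier with a very large number $D$ of outputs spends most of its training time in its last layer. Each target names one class, yet the gradient of the log-softmax changes all $D$ rows of the output weight matrix. The known remedies are of three kinds:

- *Exact updates for spherical losses.* Vincent, de Brébisson and Bouthillier [1] showed that when the loss depends on the non-target outputs only through their sum and squared norm, the dense part of the update can be absorbed into a few small matrices. Only the target's row is touched.
- *Sampling from a fixed proposal.* Importance sampling [4], noise-contrastive estimation [5] and negative sampling [6] touch the target's row and a few random ones.
- *Trees and search structures.* Hierarchical softmax [7] shares parameters along a tree. Hashing [8] and kernel-based sampling [9] use the input to decide which rows to touch.

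The first two kinds have a cost per example that is independent of $D$. Whether this speeds up *learning* depends on how many examples they need. The effect of giving up the log-softmax was left open in [1], and later experiments were mixed. Two spherical versions of the softmax fell behind as the number of classes grew [2], while the Z-loss was competitive on ranking scores [3]. One may therefore hope that a better loss or optimizer would give the quality of the softmax at a cost independent of $D$.

Earlier theory does not rule this out. The bias of sampled softmax [9], the asymptotic efficiency of noise-contrastive estimation [10], comparisons within the softmax family [11] and the approximation error of trees and codes [12] all concern specific losses or hypothesis classes. General lower bounds for learning under information constraints [13, 14] restrict what the learner can observe or remember, whereas an output layer has room for the whole model.

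In the present work we bound all methods of the first two kinds at once. If $N$ is the number of visits to rows and $S$ the number of shared bits available at each visit, the optimal worst-case trade-off for online learners is
$$N\cdot S=D^2\quad\text{up to polylogarithmic factors.}$$
This is also the total cost of naive softmax training. Section 2 defines the learners and states the lower bound. Section 3 builds the hard distribution, Section 4 proves the decoupling inequality, and Section 5 combines them. Section 6 gives the matching algorithm.

## 2 The problem

### 2.1 Problem definition and setup

An example is a pair $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in[D]$. A distribution is *separable with margin* $\gamma\in(0,1]$ if some matrix $W^*$, with rows $w_c^*$ of norm at most 1, almost surely satisfies $(w_y^*-w_c^*)^Tx\ge\gamma$ for all $c\ne y$.

#### Mathematical notation

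- $[D]=\{1,\dots,D\}$, and $\operatorname{avg}_c$ is the average over $c\in[D]$.
- $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.
- $H$ and $I$ are entropy and mutual information, in nats.
- Constants hidden by $O(\cdot)$ are absolute unless we say otherwise.

#### Sparse learners

An **$(N,k,S)$-sparse learner**, with $N\ge D$ and $S\ge\log_2D$, receives $N$ independent examples in $T=N/k$ minibatches of size $k$. It proceeds as follows.

- It attaches to each example a **note** of $S$ bits. The note is any function of the earlier minibatches and of the *other* examples in the current one.
- The **record** of class $c$ lists the examples labelled $c$, with their notes and minibatch numbers.
- After training it writes a **summary** of $\lfloor NS/D\rfloor$ bits, which is any function of all the data.
- The **score** of class $c$ on a new input $x$ is any function of $x$, $c$, the record of $c$ and the summary. The highest score wins, with ties going to the smallest index.

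All these functions may depend on a common random seed, and none needs to be efficient. A note may depend on all the other rows. It just cannot depend on the example that determines who receives it.

#### The spherical algorithm is a sparse learner

The algorithm of [1] stores $W=VU+\mathbf 1_D\omega^T$. Call *shared state* everything except $V$, that is, the hidden layers, $U$, $\omega$ and the bookkeeping variables. With a one-hot target $y$, an online step changes only row $y$ of $V$. The change is determined by that row, the example and the shared state, so we take the shared state as the note. For the minibatch version we add the hidden vectors and loss derivatives of the other examples.

The only operations that touch every row are the stabilization passes, each of which applies a single linear map to all rows. We list these maps and their times in the summary, together with the final shared state. Row $c$ of $W$ can then be recomputed from the record of $c$ and the summary, whatever the spherical loss.

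Suppose the hidden layers are dense and words have $w\ge\log_2N$ bits. An online step spends $\Omega(1)$ operations per word of shared state, and a pass spends $\Omega(D)$ operations per word logged. We can therefore choose $S$ so that
$$NS=O(w\times\text{total number of operations}).\tag{1}$$

#### Sampling methods are sparse learners

Our hard distribution has uniform labels, so a uniformly sampled negative class can be represented by an extra example whose input is ignored. Then $N$ counts targets and negatives together.

When the loss is a sum of one term per class, as in negative sampling, we take $k=1$ and put the hidden vector in the note of each negative. For sampled softmax we place a target and its negatives in one minibatch, and include the other sampled rows in each note.

Repeated passes, drawing with replacement from a class-balanced training set, are also covered. A class can replay an example from its record in place of a fresh one, and $N$ then counts presentations.

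### 2.2 The easy part: learning with the full softmax

**Proposition 1.** *Let the distribution be separable with margin $\gamma$. Run $N$ steps of stochastic gradient descent on the log-softmax of $Wx$, from $W=0$, with learning rate $1/2$. A uniformly chosen iterate has expected cross-entropy at most*
$$\frac{2D\ln^2(DN)/\gamma^2+2}{N}.$$

**Proof.** We use the standard argument for self-bounded losses [15]. Let $L_t$ be the loss on example $t$ and $p_y$ the probability given to its target. Then $\|\nabla L_t\|^2\le2(1-p_y)^2\le2L_t$. By convexity, for every $W'$,
$$\|W_{t+1}-W'\|^2\le\|W_t-W'\|^2-\tfrac12L_t(W_t)+L_t(W').$$
Take $W'=\gamma^{-1}\ln(DN)\,W^*$, for which $L_t(W')\le1/N$. Sum over $t$ and take expectations. ∎

A mistake costs at least $\ln2$ in cross-entropy. For fixed $\gamma$, any fixed accuracy below 1 is therefore reached with $O(D\log^2D)$ examples and $O(D^2d\log^2D)$ operations.

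### 2.3 The hard part: learning with sparse updates

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $D\ge r\ge2$ there is a finite family of distributions in dimension $d=O(r^2\log D)$, each with uniform labels and separable with margin $1/(5\sqrt r)$, such that every $(N,k,S)$-sparse learner has expected accuracy at most*
$$\frac1r+\Delta,\qquad\Delta=C\,r^2\,\ln N\,\frac{\sqrt{kNS}}{D},$$
*on some member of the family. If its scores are positive and are normalized into probabilities, its expected cross-entropy on some member is at least $-\ln(1/r+\Delta)$.*

Fix any target accuracy, however small, and then a constant $r$ for which $1/r$ is at most half of it. A sparse learner reaching that accuracy on the whole family needs
$$N=\Omega\!\left(\frac{D^2}{kS\log^2D}\right).$$
In particular, when $k$ and $S$ are $D^{o(1)}$ it needs **$D^{2-o(1)}$ examples, where the softmax needs $D^{1+o(1)}$**. By (1), the online algorithm of [1] needs $\Omega(D^2/(w\log^2D))$ operations in total, for every spherical loss and every dense network.

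## 3 A distribution that needs the dense part of the gradient

Let $M=D^3$. Fix unit vectors $a_1,\dots,a_M\in\mathbb R^{d/2}$ with $|a_i^Ta_j|\le1/(8r)$ for $i\ne j$. By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability for some $d=O(r^2\log D)$.

Each class $c$ has a public name $a_c$ and a hidden **alias** $b_c\in[M]$. Given $b=(b_1,\dots,b_D)$, we generate an example by drawing the label $y$ and *rivals* $c_2,\dots,c_r$ independently and uniformly from $[D]$. With $\mathcal C=\{y,c_2,\dots,c_r\}$, the input is
$$x=\frac{2}{3\sqrt r}\Big(\sum_{c\in\mathcal C}a_c,\ \sum_{c\in\mathcal C\setminus\{y\}}a_{b_c}\Big).\tag{2}$$
The first half names the candidates, and the second half rules out the wrong ones by their aliases. The family in Theorem 2 consists of these distributions for injective $b$.

#### Proof that these distributions are separable

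Each sum in (2) has squared norm at most $r+r^2/(8r)=9r/8$, so $\|x\|\le1$. Take $w_c^*=(a_c,-a_{b_c})/\sqrt2$.

Leave out the two scaling factors for a moment. The score of $c$ is then within $2r/(8r)=1/4$ of
$$\mathbf 1_{c\in\mathcal C}-\mathbf 1_{c\in\mathcal C\setminus\{y\}}=\mathbf 1_{c=y}.$$
The margin is thus at least $\frac12\cdot\frac2{3\sqrt r}\cdot\frac1{\sqrt2}\ge\frac1{5\sqrt r}$. ∎

The alias of a class occurs only in examples of *other* classes. The softmax writes it into the right row through the non-target part of its gradient. A sparse learner has to pass it through notes.

A class reads about $NS/D$ bits of notes. If these bits were chosen without reference to that class, a fraction $1/D$ of them would concern its alias, which suggests the threshold $NS\approx D^2$. The difficulty is feedback. Each note may depend on everything each class has read so far, so one note could mean something different and useful to every possible recipient. The next section shows that feedback gains almost nothing.

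## 4 A decoupling inequality for messages sent to random classes

### 4.1 Real and phantom views

We work on a finite probability space with a filtration $\mathcal F_0\subset\dots\subset\mathcal F_T$, where $T=2^J$ and $J\ge1$. At step $t$, messages $g_{t,1},\dots,g_{t,k}$ from a finite set $\mathcal G$ are sent to classes $y_{t,1},\dots,y_{t,k}$. All of these are $\mathcal F_t$-measurable. We assume that, conditionally on $\mathcal F_{t-1}$:

- the classes $y_{t,1},\dots,y_{t,k}$ are independent and uniform on $[D]$;
- for each $i$, the class $y_{t,i}$ is independent of its own message $g_{t,i}$.

Put $p=k/D$ and $\sigma=\ln|\mathcal G|+\ln(eD)$, and assume $p\le1/4$.

The **view** $Z_c\in(\mathcal G\cup\{\bot\})^T$ has as its entry $t$ the first message sent to $c$ at step $t$, or $\bot$ if there is none. Define
$$\mu_t=\frac1k\sum_{i=1}^k\operatorname{Law}(g_{t,i}\mid\mathcal F_{t-1}),\qquad\nu_t=(1-p)\,\delta_\bot+p\,\mu_t .$$
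For an interval $A$ of steps let $\nu_A=\bigotimes_{t\in A}\nu_t$, and let $\nu=\nu_{[T]}$. These are random measures.

A **phantom view** is a sample from $\nu$. It is what a listener would hear by overhearing messages at random, without the sender ever knowing which ones. We write $\|F\|_{q,A}=(\int F^q\,d\nu_A)^{1/q}$.

**Theorem 3.** *Let $F_1,\dots,F_D$ be $\mathcal F_0$-measurable functions of a view, with values in $[1,2^{1/(4k)}]$. Then*
$$\mathbb E\prod_{c=1}^D\frac{F_c(Z_c)}{\|F_c\|_{4k,[T]}}\le\exp\big(9J^2\,Tp\sigma\big).$$

The quantity $Tp\sigma$ bounds the description length of *one* view, while the product runs over all $D$ classes.

For $k=1$ the phantom view is the decoupled tangent sequence of [16]. The classical inequalities for such sequences concern sums of their entries. For arbitrary functions, the real and phantom views of a given class can be very different, since the messages could simply report that class's past visits. The theorem says that this cannot happen for many classes at once.

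Our proof halves the time interval recursively. At each split it uses Maurey's sampling idea [17] and a description-length bound of the kind used in adaptive data analysis [18].

### 4.2 Replacing an integral by a few samples

**Lemma 4.** *Let $X,X_1,\dots,X_K$ be independent and identically distributed in $[1,2]$. Let $K\ge16$ and $\theta=1-8/K$. Then*
$$\mathbb E\ln\Big(\frac1K\sum_{i=1}^KX_i\Big)\ge\frac1\theta\ln\mathbb EX^\theta .$$

**Proof.** Rescale so that $\mathbb EX=1$. The values then lie in $[1/2,2]$. Let $v$ be the variance. On this interval,
$$\ln s\ge(s-1)-(s-1)^2,\qquad s^\theta\le1+\theta(s-1)-\tfrac18\theta(1-\theta)(s-1)^2 .$$
So the left side is at least $-v/K$, and the right side is at most $-(1-\theta)v/8=-v/K$. ∎

Sampling therefore costs a small change of exponent and no additive error. The changes of exponent will compound over only the $J$ levels of the recursion.

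### 4.3 Proof of Theorem 3

Set $K=16J$ and $\theta=1-1/(2J)$, and for $0\le j\le J$ put
$$q_j=2k\,\theta^{-j},\qquad\alpha_j=2^jp\,(1+jK\sigma/2).$$
Since $\theta^J\ge1/2$, we have $q_j\le4k$. Also $\alpha_J\le9J^2Tp\sigma$. Norms increase with the exponent, so it suffices to prove the following claim by induction on $j$.

*For every interval $A=\{s+1,\dots,s+2^j\}$ and all $\mathcal F_s$-measurable functions $F_c$ on $(\mathcal G\cup\{\bot\})^A$ with values in $[1,2^{1/(4k)}]$,*
$$\mathbb E\Big[\prod_c\frac{F_c(Z_c^A)}{\|F_c\|_{q_j,A}}\ \Big|\ \mathcal F_s\Big]\le e^{\alpha_j},\tag{3}$$
*where $Z_c^A$ is the restriction of $Z_c$ to $A$.*

#### Proof that (3) holds for a single step

Let $A=\{t\}$. We may replace $F_c$ by $\rho_c=F_c/F_c(\bot)$, as this does not change the ratio. Put $\xi_c=\int\rho_c^k\,d\mu_t-1$, so that $|\xi_c|\le1$, and let $\bar\xi=\operatorname{avg}_c\xi_c$.

The numerator is a product of $k$ factors. Factor $i$ equals $\rho_{y_{t,i}}(g_{t,i})$, unless $y_{t,i}$ repeats an earlier class of this step, in which case it equals 1. By the inequality of arithmetic and geometric means, the numerator is at most
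$$\frac1k\sum_{i=1}^k\Big(\rho_{y_{t,i}}(g_{t,i})^k+\mathbf 1_{y_{t,i}\text{ is a repeat}}\Big).$$
Our two assumptions bound its conditional expectation by $1+\bar\xi+p\le e^{\bar\xi+p}$.

The denominator is $\mathcal F_{t-1}$-measurable. By Jensen's inequality,
$$\|\rho_c\|_{2k,A}^{2k}\ge1-p+p(1+\xi_c)^2=1+2p\xi_c+p\xi_c^2\ge e^{2p\xi_c}.$$
The last step uses $e^u\le1+u+u^2$ for $|u|\le1$, together with $4p^2\le p$. Hence $\prod_c\|\rho_c\|_{2k,A}\ge\exp(\frac pk\sum_c\xi_c)=e^{\bar\xi}$. This gives (3) with $\alpha_0=p$.

#### Proof that (3) passes from $j$ to $j+1$

Split $A$ into a left half $L$ and a right half $R$, each of length $2^j$. Write $q=q_j$ and $q'=q_{j+1}=q/\theta$, and let $\mathcal F_{\rm mid}=\mathcal F_{s+2^j}$. Define
$$\Phi=\sum_c\ln\frac{F_c(Z_c^L,Z_c^R)}{\|F_c\|_{q',A}},\qquad\Phi_R=\sum_c\ln\frac{F_c(Z_c^L,Z_c^R)}{\|F_c(Z_c^L,\cdot)\|_{q,R}} .$$
The functions $F_c(Z_c^L,\cdot)$ are $\mathcal F_{\rm mid}$-measurable, so by induction
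$$\mathbb E[e^{\Phi_R}\mid\mathcal F_{\rm mid}]\le e^{\alpha_j}.\tag{4}$$

We cannot apply the induction hypothesis on $L$ to the function $z\mapsto\|F_c(z,\cdot)\|_{q,R}$, because $\nu_R$ depends on what happens during $L$. We therefore replace $\nu_R$ by $K$ samples. For each *fixed* tuple $\zeta=(\zeta_1,\dots,\zeta_K)$ of possible views on $R$, define
$$F_c^\zeta(z)=\Big(\frac1K\sum_{i=1}^KF_c(z,\zeta_i)^{q'}\Big)^{1/q'},\qquad\Phi_L(\zeta)=\sum_c\ln\frac{F_c^\zeta(Z_c^L)}{\|F_c^\zeta\|_{q,L}} .$$
The functions $F_c^\zeta$ are $\mathcal F_s$-measurable and have the required range. So, for every $\zeta$,
$$\mathbb E[e^{\Phi_L(\zeta)}\mid\mathcal F_s]\le e^{\alpha_j}.\tag{5}$$

Now fix the entire history, and let $\mathbb E_\zeta$ denote integration against $\nu_R^{\otimes K}$. Lemma 4, applied to $F_c(z,\cdot)^{q'}\in[1,2]$, gives for every $z$
$$\mathbb E_\zeta\ln F_c^\zeta(z)\ge\ln\|F_c(z,\cdot)\|_{q,R}.$$
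Monotonicity of norms and Jensen's inequality give
$$\mathbb E_\zeta\ln\|F_c^\zeta\|_{q,L}\le\frac1{q'}\ln\mathbb E_\zeta\!\int(F_c^\zeta)^{q'}d\nu_L=\ln\|F_c\|_{q',A}.$$
Taking $z=Z_c^L$, subtracting, and summing over $c$, we obtain
$$\Phi-\Phi_R\le\mathbb E_\zeta\,\Phi_L(\zeta).\tag{6}$$

One tuple $\zeta$ serves all $D$ classes, so we pay for its description only once. Let $\pi$ be the fixed product distribution on tuples that gives each entry probability $1-p$ of being $\bot$ and probability $p/|\mathcal G|$ of being any given message. Whatever the $\mu_t$ are,
$$\mathbb E_\zeta\ln\frac1{\pi(\zeta)}=K2^j\Big((1-p)\ln\frac1{1-p}+p\ln\frac{|\mathcal G|}p\Big)\le K2^jp\sigma .$$

Let $\Xi=\sum_\zeta\pi(\zeta)e^{\Phi_L(\zeta)}$. It is $\mathcal F_{\rm mid}$-measurable, and $\mathbb E[\Xi\mid\mathcal F_s]\le e^{\alpha_j}$ by (5). Every $\zeta$ satisfies $\Phi_L(\zeta)\le\ln\Xi+\ln(1/\pi(\zeta))$. So (6) yields
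$$e^\Phi\le e^{\Phi_R}\,\Xi\,e^{K2^jp\sigma}.$$
Condition first on $\mathcal F_{\rm mid}$ and use (4), then condition on $\mathcal F_s$. We get
$$\mathbb E[e^\Phi\mid\mathcal F_s]\le\exp(2\alpha_j+K2^jp\sigma)=e^{\alpha_{j+1}}.\qquad∎$$

### 4.4 Bookkeeping: adding side information

The scores may also use the summary, which is written after all messages have been sent. The next form of the inequality allows for this.

**Corollary 5.** *Let $Y$ be any random variable with finitely many values. For each class $c$ and each value $\upsilon$ of $Y$, let $u_{c,\upsilon}$ be an $\mathcal F_0$-measurable function from views to $[0,1]$. Then*
$$\mathbb E\operatorname{avg}_c\Big(u_{c,Y}(Z_c)-\int u_{c,Y}\,d\nu\Big)\le6\kappa,\qquad\kappa=\sqrt{\frac{k\,(9J^2Tp\sigma+H(Y))}D}.$$

**Proof.** We may assume $\kappa\le1/6$. Put $\lambda=\kappa/k$, which is at most $\ln2/(4k)$. Let $\Psi(\upsilon)$ be the logarithm of the product in Theorem 3 for $F_c=e^{\lambda u_{c,\upsilon}}$. If $P$ is the law of $Y$, then
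$$\Psi(Y)\le\ln\sum_\upsilon P(\upsilon)e^{\Psi(\upsilon)}+\ln\frac1{P(Y)} .$$
Jensen's inequality and Theorem 3 give $\mathbb E\Psi(Y)\le9J^2Tp\sigma+H(Y)=D\kappa^2/k$.

By Hoeffding's lemma, $\ln\|e^{\lambda u}\|_{4k,[T]}\le\lambda\int u\,d\nu+k\lambda^2/2$ for every $u$ with values in $[0,1]$. The left side of the corollary is therefore at most $\kappa^2/(k\lambda)+k\lambda/2=3\kappa/2$. ∎

## 5 Putting it all together

We now prove Theorem 2. We may assume $\Delta<1$. For $C$ large this implies $kN\le D^2/4$, and hence $k\le D/4$. By adding minibatches that the learner ignores, which at most doubles $N$, we may also assume $T=2^J$ with $J\ge1$.

Draw the aliases $b_1,\dots,b_D$ independently and uniformly from $[M]$, extending the learner arbitrarily to inputs outside the unit ball. The aliases are distinct except with probability at most $1/D$. It therefore suffices to bound the accuracy averaged over $b$, for each fixed value of the learner's seed.

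### 5.1 From records to views

Let $\mathcal F_t$ be generated by $b$ and by all labels and rivals in the first $t$ minibatches. The message of an example consists of its note, its rivals and their aliases. The rivals are drawn independently of the label, and the note depends only on other examples. The assumptions of Section 4.1 therefore hold, with $|\mathcal G|=2^SD^{4(r-1)}$ and $\sigma=O(rS)$. Put
$$\Lambda=Tp\sigma=O(rNS/D).$$

Each entry of a real or phantom view differs from $\bot$ with probability at most $p\le1/4$, so it has entropy at most $p\sigma$. Every such view thus has entropy at most $\Lambda$.

The record of $c$ can be read off from $c$ and $Z_c$, unless $c$ occurs twice in some minibatch. For a given class this happens with probability at most $Tk^2/D^2=kN/D^2$.

Draw test classes $c_1,\dots,c_r$ independently and uniformly, with $c_1$ as the label. For $\beta_2,\dots,\beta_r\in[M]$, form the input
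$$x=\frac2{3\sqrt r}\Big(\sum_{i=1}^ra_{c_i},\ \sum_{i=2}^ra_{\beta_i}\Big),$$
and compute the scores of $c_1,\dots,c_r$ from their views and the summary. Let $f(\beta_2,\dots,\beta_r)$ be 1 if the test classes are distinct and $c_1$ beats the other $r-1$, and 0 otherwise. A correct prediction requires the label to beat its rivals, so
$$\text{expected accuracy}\le\mathbb Ef(b_{c_2},\dots,b_{c_r})+\frac{r^2}D+\frac{rkN}{D^2}.\tag{7}$$

### 5.2 Replacing the aliases by noise

Let $\beta'_2,\dots,\beta'_r$ be uniform on $[M]$ and independent of everything else. With these values in place of the aliases, the experiment is symmetric in $c_1,\dots,c_r$. Hence
$$\mathbb Ef(\beta'_2,\dots,\beta'_r)\le1/r.\tag{8}$$
We pass from (7) to (8) by changing one argument at a time.

#### Proof that one replacement has little effect

Consider the step that replaces $b_{c_j}$ by $\beta'_j$. Let $Y$ consist of the summary, the other $r-1$ test classes and their views, and the other arguments of $f$. Then
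$$H(Y)\le NS/D+r\Lambda+4r\ln D=O(r\Lambda).$$
The class $c_j$ is uniform and independent of $(\mathcal F_T,Y)$. Moreover $f$ is a fixed function $\phi(c_j,Z_{c_j},Y,\beta)$, where $\beta$ is the argument being changed. Define
$$u_{c,\upsilon}(z)=\frac12\Big(1+\phi(c,z,\upsilon,b_c)-\frac1M\sum_{\beta=1}^M\phi(c,z,\upsilon,\beta)\Big).$$
These functions are $\mathcal F_0$-measurable with values in $[0,1]$. The replacement decreases $\mathbb Ef$ by exactly $2\,\mathbb E\operatorname{avg}_cu_{c,Y}(Z_c)-1$.

Let $\tilde Z$ be a phantom view, drawn from $\nu$ given everything else. By Corollary 5, the decrease is at most
$$12\kappa+\operatorname{avg}_c\big(2\,\mathbb Eu_{c,Y}(\tilde Z)-1\big).$$
The term for class $c$ is at most the total variation distance between the joint law of $b_c$ and $(\tilde Z,Y)$ and the product of their laws. By Pinsker's inequality this is at most $\sqrt{I(b_c;\tilde Z,Y)/2}$.

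The pair $(\tilde Z,Y)$ is now the same for all classes, and the aliases are independent. Therefore
$$\sum_cI(b_c;\tilde Z,Y)\le I(b;\tilde Z,Y)\le H(\tilde Z)+H(Y)=O(r\Lambda).$$
By concavity of the square root, the decrease is
$$O\Big(\sqrt{k(J^2+r)\Lambda/D}\Big)=O\Big(r\ln N\,\frac{\sqrt{kNS}}D\Big).$$

### 5.3 End of the proof

There are $r-1$ replacements. The last two terms of (7), and the probability $1/D$ of a repeated alias, are $O(r^2\sqrt{kN}/D)$. With (8), this proves the bound on accuracy.

For cross-entropy, redefine $f$, when the test classes are distinct, as the score of $c_1$ divided by the sum of the $r$ scores. This lies in $[0,1]$ and bounds the probability given to the label. It also satisfies (8), and the replacement argument is unchanged. The expected probability of the label is thus at most $1/r+\Delta$, and Jensen's inequality finishes the proof. ∎

The proof is unchanged if the notes and the summary may also depend on $b$. The bound therefore holds even when their author is told the optimal weight matrix in advance.

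## 6 An algorithm that attains the trade-off

We now match the lower bound on *every* separable distribution with uniform labels. The algorithm is a multiclass perceptron [19] with a buffer of $m$ examples.

**Theorem 6.** *Let $\varepsilon\in(0,1)$, let $\ell=\ln(2D/(\gamma\varepsilon))$, and let $C_1\ell/\varepsilon\le m\le D$ for a large enough constant $C_1$. On every distribution with uniform labels and margin $\gamma$, Algorithm 1 has expected error at most $\varepsilon$ and uses*
$$N=O\Big(\frac{D^2\ell^2}{\gamma^2\varepsilon\,m}\Big)$$
*examples. Each example takes $O(md)$ operations, and accesses only the row of its label and a shared state of $O(md)$ numbers.*

**Algorithm 1: Perceptron with a shared buffer**

Start from $W=0$ and put $n_0=\varepsilon m/(16\ell)$. A *sweep* reads $\lceil C_1D\ell\rceil$ examples and visits the row of each label. Repeat the following round at most $\lfloor2D/(\gamma^2n_0)\rfloor+1$ times.

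| Step | Operation |
|---|---|
| 1 | Read $m$ examples and store the triples $(x_i,\,y_i,\,w_{y_i}^Tx_i)$. Set $B=\emptyset$. |
| 2 | Make a sweep. On visiting $c\notin B$, look for an $i$ with $y_i\notin B\cup\{c\}$ and $w_c^Tx_i\ge w_{y_i}^Tx_i$. If there is one, store the pair $(i,c)$ and add $y_i$ and $c$ to $B$. |
| 3 | If at most $n_0$ pairs were stored, stop and return $x\mapsto\arg\max_{c\notin B}w_c^Tx$. |
| 4 | Otherwise make a second sweep. For each stored pair, add $x_i$ to $w_{y_i}$ and subtract $x_i$ from $w_c$, each at the first visit to that row. |

If no round stops, return any classifier.

**Proof.** Suppose that every sweep visits every class. The pairs stored in a round involve disjoint rows, so they form a valid sequence of perceptron updates. Each increases $\langle W,W^*\rangle$ by at least $\gamma$ and $\|W\|^2$ by at most 2. Since $\|W^*\|^2\le D$, there are at most $2D/\gamma^2$ updates. The algorithm therefore stops within the allowed number of rounds. Each round reads $O(D\ell)$ examples, which gives the bound on $N$.

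Fix $W$ at the start of a round. For a set $B'$ of classes, let $\mathcal E(B')$ be the event that $y\notin B'$ and some $c\notin B'\cup\{y\}$ has $w_c^Tx\ge w_y^Tx$. After step 2, no stored example lies in $\mathcal E(B)$.

There are at most $(D+1)^{2n_0}\le e^{\varepsilon m/8}$ sets of size at most $2n_0$. An event of probability above $\varepsilon/4$ misses all $m$ fresh examples with probability at most $e^{-\varepsilon m/4}$. So, except with probability $e^{-\varepsilon m/8}$, a classifier returned in this round has error at most $\varepsilon/4+|B|/D\le\varepsilon/2$.

As $n_0\ge1$, there are at most $3D/\gamma^2$ rounds. The total probability of an incomplete sweep or a misleading buffer is thus at most
$$\frac{3D}{\gamma^2}\big(2De^{-C_1\ell}+e^{-C_1\ell/8}\big)\le\frac\varepsilon2.\qquad∎$$

Algorithm 1 is a sparse learner with $k=1$. Its note is the shared state and its summary is $B$. On the distributions of Section 3 the inputs are integer vectors up to a common factor, so $S=O(md\log D)$. For fixed $r$ and $\varepsilon$ we obtain $NS=O(D^2\log^4D)$, against the lower bound $\Omega(D^2/\log^2D)$. The trade-off is thus determined up to polylogarithmic factors for every size of shared state from polylogarithmic to linear in $D$.

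## 7 Conclusion and future work

We have shown that no choice of loss or optimizer lets spherical updates or uniform negative sampling match the softmax on all separable problems at a substantially lower total cost. The dense part of the softmax gradient carries information addressed to individual non-target classes. A small shared state can deliver that information only at a rate proportional to its size.

The result has three limits. First, it is a worst-case statement, and does not contradict good performance on particular data. Second, it counts bits, so it concerns finite-precision arithmetic and is informative only when $kS$ is much smaller than $D$. This excludes the model sizes used in the experiments of [1]. Third, it does not cover methods that use the input to choose which parameters to access, or that share parameters along a tree.

Theorem 2 shows that a method with a better worst-case guarantee must leave the sparse model, for instance in one of these two ways. How few input-dependent accesses suffice remains open, as does the exact dependence on the minibatch size.

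## References

[1] P. Vincent, A. de Brébisson, X. Bouthillier. Exact gradient updates in time independent of output size for the spherical loss family. arXiv:1606.08061, 2016.

[2] A. de Brébisson, P. Vincent. An exploration of softmax alternatives belonging to the spherical loss family. ICLR, 2016.

[3] A. de Brébisson, P. Vincent. The Z-loss: a shift and scale invariant classification loss belonging to the spherical family. arXiv:1604.08859, 2016.

[4] Y. Bengio, J.-S. Senécal. Quick training of probabilistic neural nets by importance sampling. AISTATS, 2003.

[5] M. Gutmann, A. Hyvärinen. Noise-contrastive estimation: a new estimation principle for unnormalized statistical models. AISTATS, 2010.

[6] T. Mikolov, I. Sutskever, K. Chen, G. Corrado, J. Dean. Distributed representations of words and phrases and their compositionality. NIPS, 2013.

[7] F. Morin, Y. Bengio. Hierarchical probabilistic neural network language model. AISTATS, 2005.

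[8] A. Shrivastava, P. Li. Asymmetric LSH (ALSH) for sublinear time maximum inner product search (MIPS). NIPS, 2014.

[9] G. Blanc, S. Rendle. Adaptive sampled softmax with kernel based sampling. ICML, 2018.

[10] Z. Ma, M. Collins. Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. EMNLP, 2018.

[11] Y. Pu, D. Lian, E. Chen. Is softmax loss all you need? A principled analysis of softmax-family loss. arXiv:2601.22745, 2026.

[12] A. Daniely, S. Sabato, S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. NIPS, 2012.

[13] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NIPS, 2014.

[14] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.

[15] T. Zhang. Solving large scale linear prediction problems using stochastic gradient descent algorithms. ICML, 2004.

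[16] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.

[17] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'analyse fonctionnelle, 1980–1981.

[18] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NIPS, 2015.

[19] K. Crammer, Y. Singer. Ultraconservative online algorithms for multiclass problems. JMLR, 2003.
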